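# Superpolynomial Lower Bounds for Sample Compression with Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every binary class of VC dimension $d$ has a sample compression scheme of size $O(d^2)$. For real-valued classes the best general bound is still exponential in the fat-shattering dimension. Both bounds have a data-dependent form, in which the dimension is measured only on the sample being compressed. We show that, in this form, the polynomial theorem is false for real-valued classes.

At every fixed scale $\gamma$, there are realizable samples on which the class has fat-shattering dimension at most $d$, and which cannot all be compressed to fewer than $\exp(\Omega_\gamma(d^{1/4}))$ examples. The labels are $\pm1$, only their signs must be recovered, the reconstructor is unrestricted, and any prescribed amount of side information is allowed. The worst-case size is therefore $\exp(d^{\Theta(1)})$. For reconstructors that see the class only on the retained examples and the test point, the lower bound holds with the ordinary fat-shattering dimension.

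## 1 Introduction

A sample compression scheme stores a few examples from a sample and recovers all its labels from them [LW86]. Floyd and Warmuth [FW95] conjectured that $O(d)$ examples suffice for a binary class of VC dimension $d$. Moran and Yehudayoff [MY16] proved the bound $2^{O(d)}$. Cai et al. [C+26] recently reduced it to $O(d^2\log^2d)$, and later preprints reached $O(d^2)$ (see the account in [HS26a]).

Data often satisfy a promise, such as a margin, which no total binary class of small dimension expresses. Alon, Hanneke, Holzman and Moran [AHHM21] model such promises by *partial concept classes*. They show that a partial class of VC dimension one may have no compression scheme of bounded size.

Margin assumptions lie between these two cases. They come from a total class $\mathcal F\subseteq[-1,1]^{\mathcal X}$, whose complexity at scale $\gamma$ is its fat-shattering dimension. Bounded compression is possible here [HKS19]. However, the bound involves the dual dimension, which can be exponential. It is natural to expect that this exponential can be removed, as it was for binary classes.

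**Dimension on the sample.** Write $\mathrm{fat}_\gamma(\mathcal F|_S)$ for the dimension of $\mathcal F$ restricted to the points of a sample $S$. This is a standard data-dependent measure of complexity [SBWA98]. It is also the kind of quantity that the general compression proofs use. The argument of [C+26] applies the Sauer lemma and the $\varepsilon$-net theorem only to points of the sample. Likewise, the arguments of [MY16, HKS19] apply uniform convergence only to the class restricted to the sample and to its dual. We ask:

> *Can every realizable sample $S$ be compressed to size polynomial in $\mathrm{fat}_\gamma(\mathcal F|_S)$, for some small constant $\gamma$?*

We show that the answer is no, for every $\gamma$.

**What is not proved.** We do not settle the linear conjecture for binary classes. Nor do we settle the real-valued question when the reconstructor is unrestricted and the dimension is also measured on the entire domain. Theorem 1 bounds the dimension only on the hard samples. Theorem 4 bounds it on the entire domain, but restricts the reconstructor.

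## 2 Results

All samples below have labels in $\{-1,1\}$. A sample is *realizable* if some $f\in\mathcal F$ takes exactly these values on it. A scheme is *correct* on a sample if the reconstructed function has the right sign at each of its points. This is weaker than uniform $\varepsilon$-approximation for any $\varepsilon<1$, so the lower bounds apply to regression as well. Formal definitions are in Appendix A.

### 2.1 Failure of Polynomial Compression

**Theorem 1 (Superpolynomial Lower Bound).** *There is an absolute constant $C$ such that the following holds for all $\gamma\in(0,1)$ and all integers $K\ge2$, $B\ge0$. There are a finite class $\mathcal F\subseteq[-1,1]^{\mathcal X}$ on a finite domain and a family $\mathcal S$ of realizable samples such that:*

1. *Every $S\in\mathcal S$ satisfies*
$$\mathrm{fat}_\gamma(\mathcal F|_S)\le C\,\gamma^{-4}\log(2/\gamma)\,\log^4(2K/\gamma).$$
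2. *Every scheme that is correct on all of $\mathcal S$ uses, on some $S\in\mathcal S$, more than $K$ examples or more than $B$ bits.*

The dimension bound does not depend on $B$. It is $K^{o(1)}$ whenever $\gamma=K^{-o(1)}$, so a slowly shrinking scale does not restore polynomial compression.

The theorem has a direct reading in terms of partial concepts. Let $\mathbb H_{\gamma,d}(\mathcal F)$ consist of the partial concepts given by realizable samples $S$ with $\mathrm{fat}_\gamma(\mathcal F|_S)\le d$. Its VC dimension is at most $d$. Moreover, on the support of each of its concepts, the whole class $\mathcal F$ satisfies uniform convergence at accuracy $O(\gamma)$ with $\mathrm{poly}(d,1/\gamma)$ examples.

**Corollary 2.** *There is a single class $\mathcal F$ on a countable domain such that, for every $\gamma\in(0,1)$ and all sufficiently large $d$, every compression scheme for $\mathbb H_{\gamma,d}(\mathcal F)$ has size at least $\exp(c_\gamma d^{1/4})$, where $c_\gamma>0$.*

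The upper bound in the other direction is essentially due to [MY16, HKS19]. We include its short proof to show that it depends only on the sample.

**Proposition 3.** *There is $\gamma_0>0$ such that, for every $\mathcal F$, every $\gamma\le\gamma_0$ and every $d\ge1$, the class $\mathbb H_{\gamma,d}(\mathcal F)$ has a compression scheme of size $2^{O(d)}$.*

Thus, at every fixed small scale, the worst-case size is $\exp(d^{\Theta(1)})$.

### 2.2 Local Reconstructors

Suppose the message consists of examples $(x_1,y_1),\dots,(x_k,y_k)$ and a bit string. Call a reconstructor *local* if its prediction at $x$ depends only on the labels, the bit string, and the set
$$\{(f(x_1),\dots,f(x_k),f(x)):f\in\mathcal F\}.$$
This is the information from which a one-inclusion graph is built.

**Theorem 4 (Local Reconstructors).** *For all $\gamma\in(0,1)$ and $K\ge2$ there is a finite class whose fat-shattering dimension at scale $\gamma$, on its entire domain, obeys the bound in Theorem 1, and for which no scheme with a local reconstructor and at most $K$ examples is correct on all realizable samples. This holds with unlimited side information.*

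Two questions remain.

**Open Question 1.** Can Theorem 1 hold with $\mathrm{fat}_\gamma(\mathcal F)$ in place of $\mathrm{fat}_\gamma(\mathcal F|_S)$?

**Open Question 2.** Can the exponent $1/4$ be improved to $1$?

## 3 The Construction in Outline

For each set of $K$ retained examples, we want a permutation of the class that preserves the values on these examples and negates the value at another point. The reconstructor then cannot know the label of that point. The difficulty is that such permutations can be composed. Flipping many points in turn, while retaining those already flipped, usually shatters a large set.

**Masks.** A point whose value is $0$ can be negated for free. So with each flip we also create a *mask*, which sets to $0$ the points that would be flipped next if the flipped point were retained. Masked points may be retained too. We therefore mask the points that follow them at half the strength, then the next points at a quarter, and so on. Masks add up. Retaining many of them makes the next point zero, and then no new mask is needed. Hence the total weight of the masks stays bounded.

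**Piles.** A mask must have bounded depth, or else it has large dimension. But one can build a *pile* of many masks, each retained only at its faint outer edge. Their total is large, and yet they do not mask the next point.

Here we use the fact that errors well below $\gamma$ are invisible at scale $\gamma$. A retained point need not keep all the masks that cover it. It gives up a small fraction of each, and nearly all of the most recent small amount of weight. A convex rule for doing this bounds every pile by $\exp(O_\gamma(\log^2K))$. This is the main step, Lemma 7.

**Termination.** To obtain permutations of a finite class, every sequence of nontrivial flips must end. We arrange this by averaging many copies of the process, each of which occasionally ignores some retained points.

## 4 Connections to Other Notions in the Literature

**Partial and multiclass concepts.** The lower bounds of [AHHM21] and [Pab24] concern learnable classes with no bounded compression at all. Our classes have uniform convergence on the relevant samples, and they do have bounded compression. The issue here is the gap between polynomial and exponential size.

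**Restricted schemes.** Hanneke and Shaeiri prove an exponential lower bound for proper schemes [HS26a] and refute the linear conjecture for stable schemes [HS26b]. Theorem 1 assumes neither property. As in [HS26a], our last step is a union bound over the positions of the retained examples. The constructions are otherwise different.

**Regression.** Compression for regression is studied in [HKS19, AHKS24, AMMSW26]. Size near-linear in the fat-shattering dimension is possible when only the average squared loss must be preserved [ZYW26]. Uniform approximation is possible with size near-quadratic in the pseudo-dimension [C+26]. Our samples require accuracy at every point, and our construction controls nothing at scales much smaller than $\gamma$.

**Borrowed tools.** We use the tournaments of Erdős [Erd63]. The random offsets in Appendix C are a form of the familiar shifting technique. Completing partial permutations by fixed points, as in Appendix D, is the classical way to build finite actions of free products.

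## Appendix A: Formal Definitions

A set $U\subseteq\mathcal X$ is *$\gamma$-shattered* by $\mathcal F$ if there is $r:U\to\mathbb R$ such that, for every $\xi\in\{-1,1\}^U$, some $f\in\mathcal F$ satisfies $\xi(x)(f(x)-r(x))\ge\gamma$ for all $x\in U$. The largest size of such a set is $\mathrm{fat}_\gamma(\mathcal F)$.

A *compression scheme* maps a sample $S$ to a message consisting of a sequence of labeled examples from $S$ and a bit string. From the message alone it reconstructs a function $h:\mathcal X\to\mathbb R$. It is correct on $S$ if $y\,h(x)>0$ for all $(x,y)\in S$. Its size is the maximum of the number of examples plus the number of bits.

We use the following standard facts. In (F2) and (F3), $\xi$ is uniform in $\{-1,1\}^d$.

- **(F1)** For every $k$ there is a finite tournament in which, for every set of at most $k$ vertices, some vertex is beaten by all of them [Erd63].
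- **(F2)** If $\mathcal V\subseteq[-1,1]^d$ is finite, then $\mathbb E\max_{v\in\mathcal V}\langle\xi,v\rangle\le\sqrt{2d\ln|\mathcal V|}$ [SB14, Lemma 26.8].
- **(F3)** Applying a $1$-Lipschitz function to every coordinate of a bounded set $\mathcal V\subseteq\mathbb R^d$ does not increase $\mathbb E\sup_{v\in\mathcal V}\langle\xi,v\rangle$ [SB14, Lemma 26.9].
- **(F4)** There are $\alpha>0$ and a polynomial $p$ with the following property. Let $\mathcal G$ be a class of $[-1,1]$-valued functions on a finite set, with $\mathrm{fat}_\alpha(\mathcal G)\le d$. For every distribution there is a sequence of $p(d)$ points on which the average of every $g\in\mathcal G$ is within $1/4$ of its expectation [ABCH97].

## Appendix B: Proofs of the Properties of Masks

Fix $\gamma$ and $K$, and put
$$c=\frac{\gamma}{40},\qquad \varphi=\frac{c}{8K},\qquad \Lambda=\frac{\ln(1/\varphi)}{c},\qquad \lambda=\lfloor\log_2K\rfloor+1,$$
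$$\eta=\frac{c}{8\Lambda\lambda},\qquad N=(2/c)^{\lfloor17/\eta\rfloor+1},\qquad R=\lceil\log_2(8N)\rceil .$$
In particular,
$$R=O\big(\gamma^{-2}\log(2/\gamma)\log^2(2K/\gamma)\big).\tag{1}$$

### B.1 Types and Patches

Take a tournament from (F1) with $k=(2K)^R$, and call its vertices *names*. A *type* $y$ consists of a name $v(y)$ and sets of names
$$L_1(y)\subseteq\dots\subseteq L_R(y),\qquad |L_r(y)|\le(2K)^r,$$
such that every name in $L_R(y)$ beats $v(y)$. Put $L_0(y)=\varnothing$. There are finitely many types. Let $\mathcal T$ be the family of all sets of at most $K$ types.

For $A\in\mathcal T$, define a type $e(A)$ by
$$L_r(e(A))=\bigcup_{t\in A}\big(\{v(t)\}\cup L_{r-1}(t)\big).$$
These sets are nested and have size at most $K(1+(2K)^{r-1})\le(2K)^r$. Choose $v(e(A))$ to be any name beaten by all of $L_R(e(A))$. Then $v(t)$ beats $v(e(A))$ for each $t\in A$. Hence
$$e(A)\notin A,\qquad\text{and}\qquad e(A)\in A'\ \Longrightarrow\ e(A')\notin A.\tag{2}$$

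Next, fix a set $D(A)\subseteq\{v(t):t\in A\}$ of at most $\lambda$ names such that each $v(t)$, $t\in A$, either belongs to $D(A)$ or beats a member of $D(A)$. Such a set is found greedily. Pick a name beaten by at least half of the other remaining names, discard it together with those that beat it, and repeat.

A *patch* is a pair $(D,r)$, where $D$ is a set of at most $\lambda$ names and $r\in[R]$. It *covers* $y$ if $D\subseteq L_r(y)$.

**Lemma 5.** *Let $A\in\mathcal T$.*

- (a) *Each patch $(D(A),r)$ covers $e(A)$ and covers no member of $A$.*
- (b) *Let $r<R$. If $(D,r)$ covers $t$, then $(D,r+1)$ covers $t$. If also $t\in A$, then $(D,r+1)$ covers $e(A)$.*
- (c) *If $A\subseteq T\in\mathcal T$, then every patch covering $e(A)$ covers $e(T)$.*
- (d) *Each type is covered by at most $P:=R\,((2K)^R+1)^\lambda$ patches.*

**Proof.** We have $D(A)\subseteq L_1(e(A))$. For $t\in A$, some member of $D(A)$ does not beat $v(t)$, so $D(A)\not\subseteq L_R(t)$. This proves (a). The other parts follow from the definitions. ∎

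### B.2 The Mask Process

Let $A_1,A_2,\dots$ be any sequence in $\mathcal T$, and put $A_0=\varnothing$. We define weights $w_s(i,r)\ge0$ for $1\le i\le s$ and $r\in[R]$, with the convention that they are zero for $i>s$. We call $i$ a *layer*, and say that $(i,r)$ covers $y$ if the patch $(D(A_i),r)$ does. The *mask* at time $s$ is
$$\delta_s(y)=\sum_{(i,r)\text{ covers }y}w_s(i,r).$$
In particular, $\delta_0=0$.

**Holdings.** Define
$$g(x)=\min\{1-c,\ \varphi e^{\Lambda x}\},\qquad G(x)=\int_0^x g(u)\,du .$$
The function $g$ is nondecreasing, and it equals $1-c$ for $x\ge c$. For $x\ge0$,
$$g(x)\le\varphi+\Lambda G(x),\qquad G(x)\ge x-c-cx.\tag{3}$$

Given a type $t$ and a time $b$, let $X_i$ be the total $w_b$-weight of the pairs $(j,r)$ that cover $t$ and have $j\ge i$. Put
$$m_i=\frac{G(X_i)-G(X_{i+1})}{X_i-X_{i+1}},$$
with $m_i=0$ if the denominator vanishes. The *holding* of $t$ at time $b$ is
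$$h_{t,b}(i,r)=m_i\,w_b(i,r)\,\mathbf 1[(i,r)\text{ covers }t].$$
Its total weight on layers $j\ge i$ is $G(X_i)$. Since $m_i\le g(X_i)$, (3) gives
$$h_{t,b}(i,r)\le\min\Big\{1-c,\ \varphi+\Lambda\sum_{j\ge i,\,r'}h_{t,b}(j,r')\Big\}\,w_b(i,r).\tag{4}$$

**Steps.** Step $s\ge1$ is *idle* if $\delta_{s-1}(e(A_s))\ge4$. In that case $w_s=w_{s-1}$.

Otherwise the step is *working*. For $t\in A_s$, let $b(t)$ be the last time $b<s$ with $t\notin A_b$, and write $h_t=h_{t,b(t)}$. Set
$$w_s(i,r)=\max_{t\in A_s}h_t(i,r)\quad(i<s),\qquad w_s(s,r)=8\cdot2^{-r}.$$
An empty maximum is $0$.

The process has three immediate properties.

- **(M1)** If $t\notin A_b$ and $t\in A_u$ for all $b<u\le s$, then $h_{t,b}\le w_s$. This holds for $s=b$, an idle step preserves it, and a working step includes $h_{t,b}$ in the maximum.
- **(M2)** If $i<s$, then $w_s(i,r)\le w_{s-1}(i,r)$. At a working step, apply (M1) at time $s-1$ to each $h_t$.
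- **(M3)** If $r<R$, then $w_s(i,r+1)\ge w_s(i,r)/2$. This holds for a new layer. It passes to holdings by Lemma 5(b), and it passes to maxima.

**Lemma 6 (Masks).** *For every sequence and every $s\ge0$:*

- (i) *The total weight of $w_s$ is at most $17$.*
- (ii) *If $s\ge1$ and $A_s\subseteq T\in\mathcal T$, then $\delta_s(e(T))\ge4$.*
- (iii) *If $T\in\mathcal T$ contains a type $t$ with $\delta_s(t)\ge4$, then $\delta_s(e(T))\ge1$.*
- (iv) *If $t\notin A_b$ and $t\in A_u$ for all $b<u\le s$, then $0\le\delta_b(t)-\delta_s(t)\le18c$.*

The proof rests on a bound for the weight at the outermost depth $R$. For $0\le\tau\le s$, put
$$\beta_s(\tau)=\sum_{i\le\tau,\,r}w_s(i,r),\qquad a_s(\tau)=\sum_{i>\tau}\frac{w_s(i,R)}{8\cdot2^{-R}},\qquad N_k=(2/c)^k .$$

**Lemma 7 (Piles Are Small).** *Suppose $w_u$ has total weight at most $17$ for every $u\le s$. Then, for all $\tau\le s$ and all integers $k\ge0$,*
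$$\beta_s(\tau)>17-k\eta\quad\Longrightarrow\quad a_s(\tau)\le N_k .$$

**Proof.** We induct on $s$ and, for fixed $s$, on $k$. The statement is vacuous for $k=0$ and trivial for $\tau=s$. If step $s$ is idle, it follows from the statement for $s-1$.

So assume that step $s$ is working, $\tau<s$, $k\ge1$, and $\beta_s(\tau)>17-k\eta$. By (M2), $\beta_b(\tau)\ge\beta_s(\tau)$ for $\tau\le b<s$. The induction hypothesis therefore gives
$$a_b(\tau)\le N_k\qquad(\tau\le b<s).\tag{5}$$

Order $A_s$ by $b(t)$, breaking ties arbitrarily. Call $(U,\sigma)$ *admissible* if $U\subseteq A_s$, $\sigma\ge\tau$, and $b(t)\ge\sigma$ for all $t\in U$. For such a pair define
$$x(U,\sigma)=\sum_{i>\sigma,\,r}\max_{t\in U}h_t(i,r),\qquad \alpha(U,\sigma)=\sum_{i>\sigma}\frac{\max_{t\in U}h_t(i,R)}{8\cdot2^{-R}} .$$

*Splitting at one type.* Fix $t\in U$. Let $U^-$ and $U^+$ be the members of $U$ before and after $t$. The pairs $(U^-,\sigma)$ and $(U^+,b(t))$ are admissible. Holdings of $U^-\cup\{t\}$ vanish on layers above $b(t)$, so
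$$x(U^-,\sigma)+x(U^+,b(t))\le x(U,\sigma).\tag{6}$$
Let $m=\min\{1-c,\ \varphi+\Lambda x(U,\sigma)\}$. For $\sigma<i\le b(t)$ and $t'\in\{t\}\cup U^+$, (4) and (M2) give
$$h_{t'}(i,R)\le m\,w_{b(t')}(i,R)\le m\,w_{b(t)}(i,R).$$
Summing over $i$ and using (5), we get
$$\alpha(U,\sigma)\le\alpha(U^-,\sigma)+mN_k+\alpha(U^+,b(t)).\tag{7}$$

*Light holdings contribute little.* We claim that if $|U|<2^l$, then
$$\alpha(U,\sigma)\le\big(|U|\varphi+l\Lambda\,x(U,\sigma)\big)N_k .$$
This is trivial for empty $U$. Otherwise choose $t$ to be a median of $U$, so that $|U^-|,|U^+|<2^{l-1}$. The claim then follows from (6), (7) and induction on $l$.

Since $|U|\le K<2^\lambda$, the choice of $\varphi$ and $\eta$ yields
$$x(U,\sigma)<\eta\quad\Longrightarrow\quad\alpha(U,\sigma)\le\tfrac c4N_k.\tag{8}$$

*Conclusion.* Take $U=\{t\in A_s:b(t)\ge\tau\}$. The other members of $A_s$ hold nothing above layer $\tau$, and the new layer contributes $1$. Thus $a_s(\tau)=1+\alpha(U,\tau)$.

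If $x(U,\tau)<\eta$, then (8) gives $a_s(\tau)\le1+\frac c4N_k\le N_k$.

Otherwise, let $t$ be the first member of $U$ with $x(U^-\cup\{t\},\tau)\ge\eta$. Then (8) applies to $(U^-,\tau)$. Also, $w_s$ has weight at least $\eta$ on the layers in $(\tau,b(t)]$, so
$$\beta_s(b(t))>17-(k-1)\eta .$$
By induction on $k$,
$$1+\alpha(U^+,b(t))=a_s(b(t))\le N_{k-1}=\tfrac c2N_k .$$
Now (7), with $m\le1-c$, gives
$$a_s(\tau)\le\big(\tfrac c4+1-c+\tfrac c2\big)N_k\le N_k .\qquad∎$$

**Proof of Lemma 6.** We prove (i) by induction. Suppose it holds up to time $s$. Lemma 7, with $\tau=0$ and $k=\lfloor17/\eta\rfloor+1$, gives
$$\sum_iw_s(i,R)\le8\cdot2^{-R}N\le1 .$$
For $T\in\mathcal T$, let $W_s(T)$ be the $w_s$-weight of the pairs that cover at least one member of $T$. If $(i,r)$ is such a pair and $r<R$, then $(i,r+1)$ covers $e(T)$. By (M3) it has at least half the weight of $(i,r)$. Hence
$$W_s(T)\le2\,\delta_s(e(T))+1.\tag{9}$$

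An idle step does not change the total weight. If step $s+1$ is working, then by (M2) the old layers keep weight at most $W_s(A_{s+1})$. This is less than $9$ by (9). The new layer has weight less than $8$. This proves (i), and hence (9) holds at all times.

For (ii), note that $\delta_s(e(A_s))\ge4$. At an idle step this holds by definition, and at a working step it holds because $w_s(s,1)=4$. Now apply Lemma 5(c).

Part (iii) follows from (9), since $W_s(T)\ge4$.

For (iv), layers created after time $b$ do not cover $t$, by Lemma 5(a). So (M2) gives $\delta_s(t)\le\delta_b(t)$. By (M1), (3) and (i),
$$\delta_s(t)\ge G(\delta_b(t))\ge\delta_b(t)-18c .\qquad∎$$

## Appendix C: Proof of Termination

Let $T_1,T_2,\dots$ be a sequence in $\mathcal T$. A *stay* of a type $t$ is a maximal interval of steps $s$ with $t\in T_s$.

We run $K+1$ clocks, indexed by $j=0,\dots,K$. Let $O_{j,s}$ be the set of $t\in T_s$ whose current stay began no later than the previous tick of clock $j$. This set is empty if the clock has not yet ticked. Clock $j$ *ticks* at step $s$ if $|O_{j,s}|\le j$.

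Put $M=\lceil(K+1)/c\rceil$. For each offset $\rho\in\mathbb Z/M\mathbb Z$, define $A_s^\rho\subseteq T_s$ as follows. Start from $T_s$, and intersect with $O_{j,s}$ for every clock $j$ that ticks at step $s$ with tick number congruent to $\rho$ modulo $M$. This depends only on $T_1,\dots,T_s$.

**Lemma 8.**

- (a) *For each stay of a type $t$, there are at most $K+1$ pairs $(s,\rho)$ with $s$ in the stay and $t\notin A_s^\rho$.*
- (b) *Suppose the sequence is infinite, and let $E$ be the set of types that belong to $T_s$ for all large $s$. For every $\rho$ there is a step $s$ such that $A_s^\rho=E$ and $A_u^\rho\supseteq E$ for all $u\ge s$.*

**Proof.** (a) Clock $j$ can exclude $t$ only at its first tick during the stay. That tick affects a single offset.

(b) Put $j=|E|$. Clock $j$ ticks at step $1$. Suppose it has a last tick, at step $u$. The finite stays containing $u$ eventually end. After that $O_{j,s}\subseteq E$, so the clock ticks again, a contradiction.

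Thus clock $j$ ticks infinitely often. At all sufficiently late ticks $O_{j,s}$ contains $E$, and therefore equals $E$. Every offset occurs among these ticks infinitely often, so $A_s^\rho\subseteq E$ infinitely often. By (a), $E\subseteq A_s^\rho$ for all large $s$. ∎

Let $\delta_s^\rho$ be the mask produced by the sequence $A_1^\rho,A_2^\rho,\dots$. Define
$$\overline F_s(y)=\frac1M\sum_\rho\big(1-\delta_s^\rho(y)\big)_+ .$$
The actual values are frozen on retained types and refreshed on all others:
$$F_0=1,\qquad F_s(y)=\begin{cases}F_{s-1}(y),&y\in T_s,\\ \overline F_s(y),&y\notin T_s.\end{cases}$$
Call a sequence *live* if $F_{s-1}(e(T_s))>0$ at each of its steps $s$.

**Lemma 9.**

- (a) *For all $s$ and $y$, $|F_s(y)-\overline F_s(y)|\le19c$.*
- (b) *For $s\ge1$, $F_s(e(T_s))=0$. Also, $F_s(e(T))=0$ whenever $e(T_s)\in T$.*
- (c) *There are finitely many live sequences.*

**Proof.** (a) There is nothing to prove if $s=0$ or $y\notin T_s$. Otherwise, let the current stay of $y$ begin at step $b+1$. Then $F_s(y)=\overline F_b(y)$. By Lemma 8(a), for all but a fraction $c$ of the offsets, $y\in A_u^\rho$ for every $b<u\le s$. For these offsets, Lemma 6(iv) gives $|\delta_b^\rho(y)-\delta_s^\rho(y)|\le18c$. Each remaining offset changes its term by at most $1$.

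(b) By Lemma 6(ii), $\delta_s^\rho(e(T_s))\ge4$ for every $\rho$. If $e(T_s)\in T$, then Lemma 6(iii) gives $\delta_s^\rho(e(T))\ge1$ for every $\rho$. By (2), neither $e(T_s)$ nor this $e(T)$ belongs to $T_s$. So both types are refreshed, and both receive the value $0$.

(c) Since $\mathcal T$ is finite, by König's lemma it suffices to exclude an infinite live sequence. Suppose there is one, and let $E$ be as in Lemma 8(b).

Fix $\rho$, and take the step given by that lemma. By Lemma 6(ii), the mask after this step is at least $4$ on $e(T)$ for every $T\in\mathcal T$ containing $E$. Hence all later steps of this copy are idle.

It follows that $\overline F_s$ is eventually a fixed function $\overline F$, and that $\overline F(e(T))=0$ for all such $T$. Every type outside $E$ is refreshed infinitely often, and there are finitely many types. So eventually $F_s=\overline F$ outside $E$.

For large $s$ we have $E\subseteq T_s$ and $e(T_s)\notin T_s$. Therefore $F_{s-1}(e(T_s))=0$, a contradiction. ∎

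## Appendix D: Proofs of the Main Results

### D.1 A Finite Class and Its Symmetries

Let $n\ge1$ and $Q=\mathbb F_2^n$. For $q\in Q$ and $i\in[n]$, put
$$\chi_i(q)=\begin{cases}(-1)^{q_i},&q_1=\dots=q_{i-1}=0,\\0,&\text{otherwise.}\end{cases}$$

Let $\Omega$ consist of all sequences $\omega=((T_1,q^1),\dots,(T_s,q^s))$, with $s\ge0$, in which $T_1,\dots,T_s$ is live and every $q^u$ is a nonzero element of $Q$. By Lemma 9(c), $\Omega$ is finite. Denote the empty sequence by $o$.

Let $Z=\mathcal T\times[n]$. Define $f_o\equiv1$ on $Z$. For $s\ge1$, define
$$f_\omega(T,i)=\begin{cases}F_s(e(T)),&T\ne T_s,\\ F_{s-1}(e(T_s))\,\chi_i(q^s),&T=T_s.\end{cases}$$

**Lemma 10 (Symmetries).** *For every $T\in\mathcal T$ there is a faithful action $q\mapsto q_T$ of $Q$ on $\Omega$ such that, for all $\omega$:*

- (a) *$f_{q_T\omega}(U,i)=f_\omega(U,i)$ whenever $e(U)\in T$.*
- (b) *$f_{q_T\omega}(T,i)=-f_\omega(T,i)$ if $i$ is the first nonzero coordinate of $q$.*

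**Proof.** Call $\omega$ a *parent* if appending $T$ to its sequence $T_1,\dots,T_s$ gives a live sequence. Its *block* consists of $\omega$ and the sequences obtained by appending $(T,p)$, for $p\ne0$. Identify the block with $Q$, with $\omega$ corresponding to $0$.

By Lemma 9(b), a sequence ending in $T$ is not a parent. So the blocks are disjoint. Let $Q$ act on each block by translation, and let it fix every other element of $\Omega$. The action is faithful because $o$ is a parent.

(a) Consider the block of a parent $\omega$ of length $s$, and suppose $e(U)\in T$. By (2), $U\ne T$. If $s\ge1$, then also $U\ne T_s$, since otherwise Lemma 9(b) would make $F_s(e(T))$ zero. Thus the parent has value $F_s(e(U))$ at $(U,i)$. The other members of the block have value $F_{s+1}(e(U))$ there. These are equal because $e(U)\in T$.

(b) The member $p$ of this block has value $F_s(e(T))\chi_i(p)$ at $(T,i)$, and this includes $p=0$. If $i$ is the first nonzero coordinate of $q$, then $\chi_i(p+q)=-\chi_i(p)$. An element outside all blocks is not a parent and does not end in $T$. Its value at $(T,i)$ is therefore $0$. ∎

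**Lemma 11 (Dimension).** *On the domain $Z\times\{-1,1\}$, consider the class*
$$\mathcal F_0=\{(z,\epsilon)\mapsto\epsilon f_\omega(z):\omega\in\Omega\}.$$
*It satisfies $\mathrm{fat}_\gamma(\mathcal F_0)=O(\gamma^{-4}\log(2/\gamma)\log^4(2K/\gamma))$, uniformly in $n$.*

**Proof.** Suppose $d\ge1$ points are $\gamma$-shattered, and let $(U_j,i_j)$, $j\in[d]$, be their $Z$-coordinates. Put $y_j=e(U_j)$. Absorbing their signs into $\xi$ and averaging the shattering inequalities gives
$$\gamma d\le\mathbb E\max_\omega\sum_{j=1}^d\xi_jf_\omega(U_j,i_j).$$
By Lemma 9(a) and (b),
$$f_\omega(U_j,i_j)=\overline F_s(y_j)+\theta_j+v\,\mathbf 1[U_j=T_s]\,\chi_{i_j}(q^s),$$
where $|\theta_j|\le19c$ and $v=F_{s-1}(e(T_s))\in[0,1]$. For $\omega=o$, the last term is absent. We bound the contributions of the three terms separately.

The function $\overline F_s$ is an average of functions $(1-\delta)_+$. Here $\delta$ is a nonnegative combination of patch indicators, of total weight at most $17$. By Lemma 5(d), patches give at most $dP$ nonzero vectors on $y_1,\dots,y_d$. So (F3) and (F2) bound the first contribution by $17\sqrt{2d\ln(dP+1)}$.

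The second contribution is at most $19cd\le\gamma d/2$.

For the third, a nonzero vector $(\mathbf 1[U_j=T]\chi_{i_j}(q))_j$ with $q\ne0$ is determined by an index $j$ in its support with the largest $i_j$, together with its sign at $j$. There are at most $2d$ such vectors. By (F2), the contribution is at most $\sqrt{2d\ln(2d+1)}$.

Altogether,
$$\gamma d/2\le18\sqrt{2d\ln(3dP)},$$
so $d=O(\gamma^{-2}\ln(P/\gamma))$. Finally, $\ln P=O(R\log^2(2K))$, and (1) completes the proof. ∎

### D.2 The Lower Bounds

**Proof of Theorem 1.** The family $\mathcal T$ does not depend on $n$. Choose $n$ so large that
$$(K+1)\,(2n|\mathcal T|)^K\,2^{B+1}<2^n.\tag{10}$$

For a permutation $\pi$ of $\Omega$ and $z\in Z$, define a function $x_{\pi,z}:\Omega\to[-1,1]$ by
$$x_{\pi,z}(\omega)=f_{\pi\omega}(z).$$
Let $\mathcal X$ be the set of all functions $\pm x_{\pi,z}$. Equal functions are the same point. Let $\mathcal F$ consist of the evaluation maps $x\mapsto x(\omega)$, for $\omega\in\Omega$. The family $\mathcal S$ consists of the samples
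$$S_\pi=\{(\epsilon\,x_{\pi,z},\ \epsilon):z\in Z,\ \epsilon\in\{-1,1\}\}.$$

The sample $S_\pi$ is realized by $\omega=\pi^{-1}o$. On its points, $\mathcal F$ is a copy of $\mathcal F_0$. Thus Lemma 11 gives part 1.

Suppose a scheme is correct on every $S_\pi$ and uses at most $K$ examples and $B$ bits. For each $\pi$, fix a *description* of its message: a sequence of indices $(z,\epsilon)$ of the retained examples, together with the bit string. By (10), there are fewer than $2^n$ possible descriptions.

Fix a description, and let $T$ be the set of types $e(U)$ for which some $((U,i),\epsilon)$ occurs in it. Then $T\in\mathcal T$. We claim that $\pi$ and $q_T\pi$ cannot both have this description if $q\ne0$.

Suppose they do. By Lemma 10(a), $x_{q_T\pi,z}=x_{\pi,z}$ for each retained index $z$. So the two messages are identical. Let $i$ be the first nonzero coordinate of $q$. By Lemma 10(b),
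$$x_{q_T\pi,(T,i)}=-x_{\pi,(T,i)} .$$
The point $x_{\pi,(T,i)}$ therefore has label $1$ in $S_\pi$ and label $-1$ in $S_{q_T\pi}$. No function is correct on both samples, which proves the claim.

The action is faithful, so the sets $\{q_T\pi:q\in Q\}$ partition the permutations of $\Omega$ into classes of size $2^n$. Hence each description is used by at most a fraction $2^{-n}$ of all permutations. There must then be at least $2^n$ descriptions, a contradiction. ∎

**Proof of Corollary 2.** Take the classes of Theorem 1 for all $\gamma=1/j$ with $j\ge2$ and all $K=B\ge2$. Place them on disjoint domains, extend each function by $0$, and let $\mathcal F$ be their union. On each piece this adds only the zero function, which raises the dimension by at most one.

Given $\gamma$, choose $j$ with $1/j\le\gamma$. For a sufficiently small $c_\gamma>0$ and all large $d$, the hard samples of the piece with parameters $j$ and $K=\lceil\exp(c_\gamma d^{1/4})\rceil$ belong to $\mathbb H_{\gamma,d}(\mathcal F)$. Part 2 of Theorem 1 gives the bound. ∎

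**Proof of Theorem 4.** Use $\mathcal F_0$ with $n=1$. Consider the sample that gives every point $(z,\epsilon)$ the label $\epsilon$. It is realized by $o$.

Given at most $K$ retained examples, let $T$ be the set of their types, as above. By Lemma 10, the nonzero element of $Q$ permutes $\Omega$, preserves all values on the retained points, and negates the value at $(T,1)$. Hence the set of value tuples is the same for the two test points $((T,1),1)$ and $((T,1),-1)$. A local reconstructor gives them the same prediction, but their labels are opposite. ∎

### D.3 The Upper Bound

**Proof of Proposition 3.** Take $\alpha$ and $p$ from (F4), and put $\gamma_0=\alpha/2$. For every realizable finite sequence $I$ of examples, fix in advance a function $f_I\in\mathcal F$ realizing it.

Let $S$ be realizable, with $\mathrm{fat}_{\gamma_0}(\mathcal F|_S)\le d$. The class $\mathcal G=\{(x,y)\mapsto yf(x):f\in\mathcal F\}$ on $S$ obeys the same bound. By (F4), for each distribution on $S$ there is $I\in S^{p(d)}$ such that the expectation of $yf_I(x)$ is at least $3/4$. By the minimax theorem, there is a distribution over such sequences with
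$$\mathbb E_I\,[yf_I(x)]\ge3/4\qquad\text{for every }(x,y)\in S .$$

The dual of $\mathcal G$ has dimension $O(2^d)$ at scale $\alpha$. Indeed, suppose it $\alpha$-shatters $k$ functions. A constant fraction of their levels lie within $\alpha/2$ of a common value. Those functions are $\alpha/2$-shattered at that value, so they in turn $\alpha/2$-shatter $\log_2k-O(1)$ points.

Apply (F4) to the dual class. We obtain $2^{O(d)}$ sequences $I$ for which the average of $yf_I(x)$ is at least $1/2$ on all of $S$. The message is their concatenation, and the reconstructor averages the functions $f_I$. ∎
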